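# Fully Implicit Online Learning with the Fused Lasso in Linear and Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully implicit online update minimizes the loss and the regularizer together and linearizes neither. For the $\ell_1$ norm in dimension $d$, it costs no more than a linearized update, because the solution follows a path with only $2d$ breakpoints in one dual variable. We ask whether the update stays this cheap when the regularizer couples the coordinates. For the fused lasso, the path can have $\Omega(d^2)$ breakpoints. Nevertheless, we compute the update exactly and deterministically with $O(d)$ operations, also for mini-batches of any fixed size. When the fusion weights are equal, we perform a whole run exactly in time nearly linear in the number of nonzero features, although one round may change every coordinate.

## 1 Introduction

Implicit updates are used in online learning because they tolerate badly chosen step sizes and preserve the structure induced by a regularizer. Fully implicit online learning (FIOL), studied by McMahan [1] and by Song, Liu, Liu, Jiang and Zhang [2], treats both the loss and the regularizer implicitly. Later work proved stronger regret bounds for it on slowly varying losses [3, 4] and analyzed approximate implicit updates [5].

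The price of FIOL is its subproblem. For a linear model, [2] reduces it to a scalar equation. Bisection solves this equation to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ evaluations of the proximal map of the regularizer. For the $\ell_1$ norm, [2] finds the exact solution in expected time $O(d)$ by partitioning an explicit list of breakpoints. Linear time is also known for separable quadratic programs with one or a fixed number of coupling constraints [6, 7]. On sparse data, lazy updates make linearized $\ell_1$ learning faster still [8].

All these exact methods rely on separability. The basic nonseparable case is the fused lasso [9], used when features are ordered in time or space. Its proximal map takes linear time [10, 11], so a linearized update is cheap. Parametric search [12] turns such a sequential solver into an exact $O(d^2)$ method for FIOL, and its usual parallel form loses logarithmic factors. We know of no earlier exact linear-time method, and of none that exploits sparse features.

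We obtain three results. First, listing breakpoints cannot give linear time, since there may be $\Omega(d^2)$ of them. Second, the update can still be computed with $O(d)$ operations. Third, for equal fusion weights, the amortized cost is polylogarithmic per nonzero feature.

Several ingredients come from earlier work. We use the level-set principle for total variation [13] and the thresholding and merging properties of the fused lasso [14, 15]. Our tree plays the role of the hourglass decomposition for shortest paths [16]. The idea of speeding up the decision procedure during a parametric search comes from [17, 18], the recursion on dimension from [19], and the use of alarms from kinetic data structures [20]. Quadratically many breakpoints were known for a different path, obtained by scaling unequal fusion weights [21].

## 2 Theory

**Table 1.** Cost of one FIOL update on a single sample $x_t$.

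| Regularizer | Method | Cost | Exact |
|---|---|---|---|
| $\ell_1$ | partition [2] | $O(d)$ expected | yes |
| fused lasso | bisection [2] with [10] | $O(d\log(1/\epsilon))$ | no |
| fused lasso | Theorem 1 (**this paper**) | $O(d)$ | yes |
| fused lasso, equal weights | Theorem 2 (**this paper**) | $(1+\mathrm{nnz}(x_t))\log^{O(1)}d$ amortized | yes |

We write $\operatorname{med}$ for the median of three numbers and $\operatorname{Sign}$ for the subdifferential of the absolute value, with $\operatorname{Sign}(\pm\infty)=\{\pm1\}$. Let $d\ge2$. The batch size $k$ is fixed, and all constants and exponents may depend on it.

In round $t$ the learner receives $X_t\in\mathbb R^{k\times d}$ and a convex function $\phi_t:\mathbb R^k\to\mathbb R$. For a step size $\eta_t>0$, the FIOL update is

$$w_{t+1}=\arg\min_{w\in\mathbb R^d}\Big\{\phi_t(X_tw)+r(w)+\frac1{2\eta_t}\|w-w_t\|_2^2\Big\},\tag{1}$$

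where

$$r(w)=\lambda\|w\|_1+\sum_{i=1}^{d-1}\nu_i|w_{i+1}-w_i|,\qquad \lambda,\nu_i\ge0.$$

We count exact arithmetic operations and comparisons. The loss is accessed through *loss calls*. Such a call minimizes $\phi_t^*(-\beta)$ plus a convex quadratic over a polyhedron in $\mathbb R^k$, or reports that this function is infinite there. Here $\phi_t^*$ is the convex conjugate. We assume that a call with $s$ constraints costs $(s+2)^{O(1)}$ operations.

This assumption holds for the squared, hinge and absolute losses, where the call is a convex quadratic program in $k$ variables. For $k=1$, the call amounts to the scalar equation in [2, Proposition 2]. For the logistic loss that equation is transcendental, and our algorithms are exact reductions to it.

**Theorem 1.** *The update (1) can be computed exactly by a deterministic algorithm with $O(d)$ operations.*

**Theorem 2.** *Suppose that all $\nu_i$ equal $\nu$ and that $w_1=0$. Let $X_t$ be given by its nonzero columns, with index set $J_t$, and put $N=T+\sum_{t\le T}|J_t|$. For arbitrary step sizes, a deterministic online algorithm performs $T$ updates exactly with $N\log^{O(1)}d$ operations in total. After each round, any coordinate of the iterate can be read with $O(\log d)$ operations.*

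### 2.1 Dependence on boundary values

Fix $y\in\mathbb R^d$ and weights $\mu_i\ge0$ with $\mu_0=\mu_d=0$. The minimizer of $\frac12\|v-y\|_2^2+\sum_i\mu_i|v_{i+1}-v_i|$ is characterized by

$$v_i=y_i+u_i-u_{i-1},\qquad u_i\in\mu_i\operatorname{Sign}(v_{i+1}-v_i).\tag{2}$$

For an interval $B=\{a,\dots,b\}$ and $p,q\in[-\infty,\infty]$, let $v^B(p,q)\in\mathbb R^B$ solve (2) on $B$ with $v_{a-1}=p$ and $v_{b+1}=q$. An infinite boundary value replaces an absolute value by a linear term. In all cases $v^B(p,q)$ is a proximal map of $y$, so it is unique and continuous in $y$. The restriction of a solution to a subinterval is the solution there, with the neighboring values as boundary values.

**Lemma 1.** *Write $v=v^B$. The following statements and their left–right mirror images hold for all $i,c\in B$.*

*(a) $v_i$ is nondecreasing in $p$, and $v_i(p,q)=\operatorname{med}\{v_i(-\infty,q),\,p,\,v_i(\infty,q)\}$.*

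*(b) If $p\le q$, then, as multisets,*
$$\{v_i(p,q),\ v_i(-\infty,\infty)\}=\{v_i(p,\infty),\ v_i(-\infty,q)\}.$$

*(c) If $v_c(-\infty,q)<p<v_c(\infty,q)$, then $v_a(p,q)=\dots=v_c(p,q)=p$.*

A *jump* of a vector in $B$ is a pair $i,i+1\in B$ with different values. Its sign is that of $v_{i+1}-v_i$. A *run* is a maximal group of consecutive jumps of one sign. A *piece* is a maximal interval on which the vector is constant.

**Lemma 2.** *Let $\mu_1=\dots=\mu_{d-1}=\mu$ and $v=v^B(p,q)$.*

*(a) Every jump of $v$ in $B$ is a jump of $y$ with the same sign.*

*(b) Every jump of $v$ outside its first three and last three runs is present, with the same sign, for all boundary values. Hence changing the boundary values changes the number of runs by at most $6$.*

*(c) Let $y$ be nondecreasing on $B$, and let $p,q$ be infinite, so that $u_{a-1}$ and $u_b$ are known. Define $s_-\ge y_a$ and $s_+\le y_b$ by*
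$$\sum_{i\in B}(s_--y_i)_+=\mu-u_{a-1},\qquad \sum_{i\in B}(y_i-s_+)_+=\mu-u_b.$$
*If $s_-<s_+$, then $v_i=\operatorname{med}\{s_-,y_i,s_+\}$. Otherwise $v$ is the constant $(\sum_By_i+u_b-u_{a-1})/|B|$. For arbitrary $p,q$, the solution is again $y$ clipped between two levels, which follow from the four infinite cases by $O(1)$ comparisons. The nonincreasing case is symmetric.*

### 2.2 The number of breakpoints

For $k=1$, the update lies on the path $\beta\mapsto\operatorname{prox}_{\eta r}(\hat w+\eta\beta x)$, where $\hat w$ is the old iterate. The exact algorithms of [2] begin by listing the breakpoints of this path.

**Proposition 1.** *Let $d=2n+1$, $\lambda=0$ and $\eta=\nu_i=1$. There are $\hat w,x\in\mathbb R^d$ for which the path has at least $(n-1)^2$ breakpoints.*

Lemmas 1 and 2 and Proposition 1 are proved in the appendix.

## 3 Computation

We drop the index $t$, write $\hat w=w_t$, and set $l(w)=r(w)+\|w-\hat w\|_2^2/(2\eta)$. As in [2], Fenchel duality reduces (1) to minimizing

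$$\Phi(\beta)=\phi^*(-\beta)+l^*(X^\top\beta),\qquad\beta\in\mathbb R^k.$$

The second term is convex, with gradient $g(\beta)=Xw(\beta)$, where $w(\beta)=\operatorname{prox}_{\eta r}(\hat w+\eta X^\top\beta)$. Any minimizer $\beta^*$ gives the update $w(\beta^*)$. Since $\phi$ is finite, $\phi^*$ grows superlinearly. Thus $\Phi$ attains its minimum on every polyhedron on which it is somewhere finite.

Let $v$ solve (2) with $y=\hat w+\eta X^\top\beta$ and $\mu_i=\eta\nu_i$. Then

$$w_i(\beta)=\tau(v_i),\qquad \tau(s)=\operatorname{sign}(s)(|s|-\eta\lambda)_+.$$

This is the thresholding property of [14]. It holds because $\tau$ is nondecreasing, so the multipliers $u_i$ remain valid after thresholding.

### 3.1 The tree of records

Split $\{1,\dots,d\}$ recursively at the middle coordinate. A node is an interval $B=\{a,\dots,b\}=A\cup\{c\}\cup C$, with left child $A$ and right child $C$. The leaves are empty intervals. With $X_i$ the $i$-th column of $X$, put

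$$\chi_i(s)=(s,\ \tau(s)X_i),\qquad Z_B(p,q)=\sum_{i\in B}\chi_i\big(v_i^B(p,q)\big).$$

The *record* of $B$ consists of $\sum_By_i$ and $\sum_BX_i$, together with

$$\theta_{\alpha,\gamma}=v_c^B(\alpha,\gamma)\quad\text{and}\quad Z_B(\alpha,\gamma)\qquad\text{for }\alpha,\gamma\in\{-\infty,\infty\}.$$

A record has constant size. Because $\mu_0=\mu_d=0$, the record of the root contains $g(\beta)$.

**Lemma 3.** *The record of a node of height $h$ can be computed from the records of its descendants with $O(h^2)$ operations. Numbers that depend on $y$ are only added, multiplied by numbers that do not depend on $y$, and tested for sign.*

*Proof.* For finite $p$ and infinite $\gamma$, we claim that

$$Z_B(p,\gamma)=\begin{cases}
Z_B(-\infty,\gamma)+Z_A(p,\infty)-Z_A(-\infty,\infty),&p\le\theta_{-\infty,\gamma},\\
\sum_{i\in A\cup\{c\}}\chi_i(p)+Z_C(p,\gamma),&\theta_{-\infty,\gamma}<p<\theta_{\infty,\gamma},\\
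Z_B(\infty,\gamma)+Z_A(p,-\infty)-Z_A(\infty,-\infty),&p\ge\theta_{\infty,\gamma}.
\end{cases}\tag{3}$$

In the first case, Lemma 1(a) shows that $v_c$ equals $\theta=\theta_{-\infty,\gamma}$ for both left boundary values $p$ and $-\infty$. Hence

$$Z_B(p,\gamma)-Z_B(-\infty,\gamma)=Z_A(p,\theta)-Z_A(-\infty,\theta),$$

and Lemma 1(b) gives the formula. The third case follows in the same way from the mirror image of Lemma 1(b). The second case is Lemma 1(c).

Each case of (3) makes one recursive call, and its other terms come from the records in constant time. So (3), or its mirror image, is evaluated by one descent of length $O(h)$.

Let $Z^0$ be the first component of $Z$. Summing (2) over $B$ shows that $\theta_{\alpha,\gamma}$ is a root of

$$M(s)=Z_A^0(\alpha,s)+s+Z_C^0(s,\gamma)-\sum_{i\in B}y_i-\operatorname{sign}(\alpha)\mu_{a-1}-\operatorname{sign}(\gamma)\mu_b.$$

By Lemma 1(a), $M$ is strictly increasing. Run the two descents at the unknown root. They compare it with $O(h)$ stored numbers $\theta'$. Each comparison is decided by the sign of $M(\theta')$, at cost $O(h)$. The descents end with an equation $ms=K$, where $m$ is a positive integer, and this gives the root. Two more descents give $Z_B(\alpha,\gamma)$. ∎

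### 3.2 The halving-based algorithm

We now run Lemma 3 with $\beta$ unknown. Once the outcomes of the earlier tests are fixed, every number it computes is an affine function of $\beta$. We resolve the tests by shrinking a polyhedron that contains the minimizers.

We use the following theorem on cuttings [22]. Given $s$ hyperplanes in a space of fixed dimension, one can deterministically, with $O(s)$ operations, partition the space into $O(1)$ possibly unbounded simplices whose interiors each meet at most $s/2$ of the hyperplanes. In dimension one this is median selection.

**Lemma 4 (halving).** *Let $P$ be a polyhedron of dimension $m\ge1$ on which $\Phi$ is somewhere finite, and let $s$ affine functions be given. One can either minimize $\Phi$ on $P$, or add $O(1)$ constraints to obtain an $m$-dimensional polyhedron $P'$ such that:*

- *$P'$ contains all minimizers of $\Phi$ on $P$;*
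- *at least half of the functions have constant sign on the relative interior of $P'$.*

*This takes $O(s)$ operations and $O(1)$ each of loss calls, linear programs in $k$ variables, evaluations of $g$ in $P$, and minimizations of $\Phi$ on $(m-1)$-dimensional polyhedra in $P$.*

*Proof.* Work in the affine hull of $P$ and compute a cutting for the zero sets of the nonconstant functions. Consider in turn each facet hyperplane $\Pi$ of the cutting that meets the relative interior of the current $P$.

If $\Phi$ is infinite on $P\cap\Pi$, then the convex set $P\cap\operatorname{dom}\Phi$ lies on one side of $\Pi$. A loss call identifies that side, and we keep it.

Otherwise let $\beta_0$ minimize $\Phi$ on $P\cap\Pi$, and compute

$$\beta_1=\arg\min_{\beta\in P}\Big\{\phi^*(-\beta)+\langle g(\beta_0),\beta\rangle+\tfrac12\|\beta-\beta_0\|_2^2\Big\}.$$

If $\beta_1=\beta_0$, then $\beta_0$ satisfies the optimality condition on $P$ and we stop. If not, $\Phi$ strictly decreases as we leave $\beta_0$ toward $\beta_1$. The convex set $\{\beta\in P:\Phi(\beta)<\Phi(\beta_0)\}$ misses $\Pi$, so it lies on the side of $\beta_1$. We keep that side.

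At the end, the relative interior of the remaining polyhedron lies in the interior of one simplex. ∎

Pad the chain with zero features and zero weights so that $n=d+1=2^L$. There are then $n2^{-h}$ nodes of height $h$.

A *state* consists of a polyhedron $P$ and a set of *finished* nodes, closed under taking descendants. The record of each finished node is stored as an affine function of $\beta$ that is correct on all of $P$. A state is at *stage $j$* if at most $n2^{-j}$ nodes of each height are unfinished. We start at stage $0$ with $P=\mathbb R^k$.

> **Algorithm 1.** Minimize $\Phi$ on $P$, given a state at stage $j$.
>
> 1. If $P$ is a point, return it.
> 2. For $i=j,\dots,L$, and for $h=1,\dots,i$:
>    - Run Lemma 3 in lockstep on all unfinished nodes of height $h$ whose children are finished.
>    - For each batch of pending tests, apply Lemma 4 to the unresolved tests $\lceil C\log(i+2)\rceil$ times. If it finds a minimizer, return it.
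>    - Abandon the computations whose tests remain unresolved. Mark the nodes that complete their computations as finished.
> 3. The root now gives $g$ as an affine function on $P$. Return a minimizer by one loss call.

The lower-dimensional minimizations in Lemma 4 are recursive calls to Algorithm 1. Evaluations of $g$ complete the unfinished nodes numerically. Both read the finished records and discard their own work when they return.

*Proof of Theorem 1.* A completed computation is correct on the relative interior of $P$, where all its tests have constant outcomes. By continuity its record is correct on $P$, and hence on every polyhedron used later or in a recursive call. In step 3, the function $l^*(X^\top\beta)$ is a convex quadratic on $P$, known up to a constant. So the output is a minimizer.

Suppose iteration $i$ starts at stage $i$. It has $O((i+2)^3)$ batches, each with at most $n2^{-i}$ tests. For a large enough constant $C$, at most $n2^{-i-1}$ computations are abandoned in total. A node of height at most $i$ stays unfinished only if it or one of its descendants was abandoned. Nodes of equal height have disjoint subtrees, so at most $n2^{-i-1}$ of them stay unfinished. Each height above $i$ has at most that many nodes altogether. Thus the iteration reaches stage $i+1$. At stage $L+1$ every node is finished.

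Keep the unfinished nodes in lists by height. At stage $i$, running Lemma 3 on all of them costs

$$O\Big(\sum_{h\ge1}h^2\min\{n2^{-i},n2^{-h}\}\Big)=O\big((i+2)^3n2^{-i}\big).\tag{4}$$

This bounds one evaluation of $g$, and also the lockstep computations of iteration $i$.

Iteration $i$ uses $O((i+2)^4)$ halvings, and the recursion has depth at most $k$. So every polyhedron met at stage $i$ has $O((i+2)^5)$ constraints. Its loss calls and linear programs cost $(i+2)^{O(1)}$. This is at most $(i+2)^{O(1)}n2^{-i}$, because $n2^{-i}\ge\frac12$.

Let $K_m(j)$ be the worst-case cost of Algorithm 1 in dimension $m$ from stage $j$. We have $K_0(j)\le(j+2)^{O(1)}$ and

$$K_m(j)\le\sum_{i=j}^{L+1}(i+2)^{O(1)}\big(K_{m-1}(i)+n2^{-i}\big).$$

Induction on $m$ gives $K_m(j)\le(j+2)^{O(1)}n2^{-j}$. In particular $K_k(0)=O(d)$.

Finally, evaluate all records at $\beta^*$, which costs $O(d)$ by (4). Given the boundary values of a node, Lemma 1(a) and its mirror image give $v_c$ from the four numbers $\theta_{\alpha,\gamma}$. One top-down pass therefore gives $v$ and $w(\beta^*)$. ∎

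### 3.3 The forecast-based algorithm

Now assume that $\nu_i=\nu$. We let most pieces of the iterate evolve by stored formulas and solve for $\beta$ only near $J=J_t$. The difficulty is that a trial value of $\beta$ may merge many pieces that the true value leaves apart. We will charge the trials to lost runs, whose number is stable by Lemma 2(b).

**Representation.** Let $E_t=\eta_1+\dots+\eta_{t-1}$. Consider a piece $I$ of $w_t$ with value $z$. Let $\sigma_-$ and $\sigma_+$ be the signs of the jumps at its left and right ends, taken as $0$ at an end of the chain. Put

$$b_I=\nu(\sigma_+-\sigma_-)/|I|.$$

The *mode* $e$ of $I$ is $\operatorname{sign}(z)$ if $z\ne0$. If $z=0$, the mode is $\operatorname{sign}(b_I)$ when $|b_I|>\lambda$, and $0$ otherwise. The *forecast* of $I$ is the function $E\mapsto z+(E-E_t)(b_I-\lambda e)$ if $e\neq0$, and the zero function if $e=0$.

Each jump has an *alarm* at the first time after $E_t$ when the two adjacent forecasts meet. Each piece of nonzero mode has an alarm at the first time after $E_t$ when its forecast vanishes. Alarms may be infinite, and they are kept in a heap.

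The pieces are kept in a balanced search tree, with subtree sums of length times forecast. A second search tree holds the pieces that are local extrema. Values, range sums and the next extremum are then available in time $O(\log d)$.

An alarm is *due* if it is at most $E_{t+1}$. A piece is *awake* if its own alarm, or that of an adjacent jump, is due. The definitions give two facts.

- **(F1)** If $I$ is not awake, its forecast at $E_{t+1}$ is $\tau(z+\eta b_I)$.
- **(F2)** For two adjacent pieces that are not awake, the numbers $z+\eta b_I$ are strictly ordered in the same way as the old values. This follows from (F1), because $\tau$ is nondecreasing and the forecasts have not met.

**Lemma 5.** *Suppose that $s\ge1$ separator coordinates cut the chain under consideration into blocks on which $X=0$, $w_t$ is monotone, and the weights are equal. Then $\beta^*$, the values of $v$ at the separators, and the two clipping levels of each block can be found with $s\log^{O(1)}d$ operations. The same bound holds for computing $v^B(-\infty,-\infty)$ on such an interval $B$ with $X=0$.*

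*Proof.* Build a balanced tree on the separators, with the blocks as leaves. By Lemma 2(c), evaluating $Z$ at a leaf takes $O(1)$ binary searches and range sums. It compares its finite argument only with numbers that do not depend on $\beta$. So Lemma 3 holds with cost $\log^{O(1)}d$ per node. A numerical pass up and down the tree proves the last claim.

To find $\beta^*$, process the heights in order and resolve every batch of tests completely, with $O(\log d)$ halvings. This uses $\log^{O(1)}d$ halvings in all. Induction on the dimension in Lemma 4 gives the bound. ∎

> **Algorithm 2.** One round.
>
> 1. **Find walls.** Call a maximal interval disjoint from $J$ a *gap*. Scan each gap from its left end. For $s=1,2,4,\dots$, take the longest initial interval $B$ on which $w_t$ has at most $s$ runs, and compute $v^B(-\infty,-\infty)$ by Lemma 5. If it has at least seven runs, stop and call a jump in its fourth run a *wall*. Also stop if $B$ is the whole gap. Scan from the right end in the same way. If both scans find walls and the left one comes first, call the interval between them *quiet*.
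> 2. **Solve near $J$.** Use Lemma 5 to find $\beta^*$ and $v$ outside the quiet intervals.
> 3. **Advance the quiet intervals.** Remove all due alarms from the heap and list the awake pieces. Within each quiet interval, move every piece $I$ at velocity $b_I$ for time $\eta$. Merge neighbors when they meet, and recompute the velocity of the merged piece.
> 4. **Write back.** Apply $\tau$ to the new pieces of $v$ and to the remaining awake pieces. Merge them with any neighbors of equal value. Update the affected forecasts, alarms and trees.

*Proof of Theorem 2.* **Correctness.** On a gap, $y=w_t$ for every $\beta$. By Lemma 2(a,b), a wall is a jump of $w_t$, and it is a jump of $v$ with the same sign for every $\beta$. Its multiplier in (2) is therefore a known number $\pm\eta\nu$, and (2) decouples there.

For step 2, absorb these multipliers into the data at the ends of the nonquiet intervals, and join those intervals by edges of weight zero. As separators take $J$, the interval ends, and one coordinate from each extremal piece in these intervals. Since $X$ vanishes on the quiet intervals, the function $g$ is unchanged. Hence Lemma 5 applies.

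Step 3 is the path algorithm of [15]. To verify it, let $\dot u$ interpolate linearly between $\nu\sigma_-$ and $\nu\sigma_+$ along each current piece, and let $u$ be its integral over time. Then $|u_i|\le\eta\nu$, with equality and the correct sign at every remaining jump and at the walls. So (2) holds at time $\eta$.

By (F2), two unmerged pieces that are not awake never meet. Step 3 can therefore use a temporary heap of collision times, initialized only at the awake pieces and updated after each merge.

Suppose an old piece avoids $J$ and remains a piece of $v$ with the same end signs. Summing (2) over it shows that $v=z+\eta b_I$ there. If it is not awake, its forecast is already correct by (F1). Thus step 4 produces $w_{t+1}$.

**Cost of steps 1 and 2.** For a gap $\Gamma$, let $s_\Gamma$ be the larger final value of $s$ in its two scans. The scanned intervals cover the nonquiet part of $\Gamma$. So these steps cost

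$$\Big(1+|J|+\sum_\Gamma s_\Gamma\Big)\log^{O(1)}d.$$

If $s_\Gamma>1$, let $B'$ be the previous interval of that scan. On $B'$, the vector $w_t$ has $s_\Gamma/2$ runs and the trial solution has at most six. By Lemma 2(b), the true $v$ has at most twelve runs on $B'$, and so does $w_{t+1}$. On any other subinterval of a gap, the number of runs does not increase, by Lemma 2(a).

Let $\rho$ denote the total number of runs. It is additive over a partition into intervals, up to an error of one per cut. Cut at both sides of each element of $J$ and at the inner end of each $B'$. This gives

$$\rho(w_{t+1})\le\rho(w_t)-\tfrac12\sum_\Gamma s_\Gamma+O(1+|J|).$$

Since $\rho(w_1)=0$, summing over $t$ yields $\sum_t\sum_\Gamma s_\Gamma=O(N)$.

**Cost of steps 3 and 4.** Say that a piece *survives* a round if it avoids $J$ and is a piece of $w_{t+1}$ with the same end signs. By Lemma 2(a), a jump can appear or change sign only at the at most $2|J|$ edges touching $J$. A new piece either meets or borders $J$, or contains a jump that has disappeared. Hence $O(N)$ pieces are created or destroyed in the whole run.

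While a piece survives, $b_I$ is constant and its value evolves by $z\mapsto\tau(z+\eta b_I)$. If $|b_I|\le\lambda$, it cannot cross zero and stays at zero once there. If $|b_I|>\lambda$, the mode $\operatorname{sign}(b_I)$ is permanent once reached, and mode $0$ never occurs. So each piece changes mode at most once.

If all pieces involved in an alarm survive with unchanged modes, then their new values equal their forecasts. No forecast of nonzero mode has reached zero, and adjacent forecasts have not met, so the alarm is not due. Every due alarm can therefore be charged to a destroyed piece or a mode change. A piece is involved in at most three alarms. Hence there are $O(N)$ due alarms, and also $O(N)$ merges.

It remains to count the pieces rewritten in the blocks of step 2. A piece in the interior of a block, with value strictly between the clipping levels, remains a piece of $v$ with the same end signs. It is visited only if it is awake or borders a rewritten piece. All but $O(1)$ of the other pieces in the block are destroyed. The total number of visits is thus $O(N)$, and each costs $\log^{O(1)}d$. ∎

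## 4 Conclusion

For the fused lasso, a fully implicit update has the same order of cost as a linearized one, even though its solution path can have quadratically many breakpoints. With equal fusion weights and sparse data, the dimension enters the amortized cost only through logarithms. These are bounds on exact arithmetic operations. We have not optimized the constants or run experiments. We leave open whether Theorem 2 extends to unequal weights or to total variation on trees.

## Appendix

*Proof of Lemma 1.* Let $v$ and $v'$ be the solutions for $(p,q)$ and $(p',q')$, with multipliers $u$ and $u'$. Fix $s\in\mathbb R$. Suppose that $p>s$ implies $p'>s$, and that $q>s$ implies $q'>s$. We claim that $v_i>s$ implies $v_i'>s$.

If not, take a maximal interval $\{l,\dots,m\}\subset B$ on which $v>s\ge v'$. Either $v_{m+1}\le s$, so that $u_m=-\mu_m$, or $v'_{m+1}>s$, so that $u'_m=\mu_m$. In both cases $u_m\le u'_m$. Likewise $u_{l-1}\ge u'_{l-1}$. Summing (2) gives $\sum_{i=l}^m(v_i-v_i')\le0$, a contradiction.

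So the solution is monotone in the boundary values. Moreover, whether $v_i(p,q)>s$ depends only on the label $(\mathbf 1[p>s],\mathbf 1[q>s])$.

(a) For $s<p$, both sides of the formula exceed $s$ exactly when $v_i(\infty,q)$ does. For $s\ge p$, both exceed $s$ exactly when $v_i(-\infty,q)$ does.

(b) The two sides have the same multiset of labels. It is $\{(1,1),(0,1)\}$ for $s<p$, it is $\{(0,1),(0,1)\}$ for $p\le s<q$, and it is $\{(0,0),(0,1)\}$ for $s\ge q$. Hence the two multisets have equally many elements above every $s$.

(c) Suppose $v_i(p,q)\ne p$ for some $i<c$. By (a), $v_i(\cdot,q)$ is constant near $p$. The solution to the right of $i$ is determined by $v_i$ and $q$, so $v_c(\cdot,q)$ is also constant near $p$. But (a) shows that it is the identity near $p$. ∎

*Proof of Lemma 2.* (a) If $v_{i+1}>v_i$, then $u_i=\mu$. By (2), $y_i\le v_i<v_{i+1}\le y_{i+1}$. The other sign is symmetric.

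(b) Let $c$ be an endpoint of such a jump. Then $v$ has at least three runs on $\{a,\dots,c\}$. So this interval contains a local maximum piece $I$ and a local minimum piece $I'$, joined by one run, with values $z>z'$.

Suppose $v_c^B(\cdot,q')$ is not constant for some $q'$. By Lemma 1(c), some solution equals a constant $s$ on $\{a,\dots,c\}$. Summing (2) over $I$ for both solutions gives

$$|I|z=\sum_{i\in I}y_i-2\mu\le|I|s.$$

Summing over $I'$ gives $z'\ge s$ in the same way. This contradicts $z>z'$. So $v_c^B$ does not depend on its first argument, and by symmetry it does not depend on its second. Both endpoints of the jump therefore have fixed values.

(c) Suppose $s_-<s_+$ and take $v_i=\operatorname{med}\{s_-,y_i,s_+\}$. The numbers $u_i=u_{a-1}+\sum_{l=a}^i(v_l-y_l)$ rise to $\mu$, stay there across all jumps, and then fall to $u_b$. So (2) holds.

Conversely, the solution is nondecreasing by (a). If it has a jump at $i$, then $u_i=\mu$ and $v_i\ge y_a$, and

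$$\mu-u_{a-1}=\sum_{l=a}^i(v_l-y_l)\le\sum_{l\in B}(v_i-y_l)_+.$$

Thus $s_-\le v_i$, and similarly $v_{i+1}\le s_+$. So the solution is constant when $s_-\ge s_+$, and summing (2) gives its value.

The maximum or minimum of two clipping maps is the clipping map with the maximum or minimum levels. Constants are also clipping maps. Lemma 1(a) and its mirror image now give the claim for arbitrary $p,q$. ∎

*Proof of Proposition 1.* Let $\epsilon>0$ be small. Put $\hat w_i=\epsilon i-\mathbf 1[i=1]$ for $i\le n$, put $\hat w_{n+1}=1$, and let the other entries be zero. Define $x$ by its partial sums $S_i$: set $S_{n+j}=(-1)^jj$ for $1\le j\le n$, and $S_i=0$ otherwise. Let $\beta_j=2/(2j-1)$. Then $|\beta_jS_i|<1$ for $i<n+j$, while $(-1)^j\beta_jS_{n+j}>1$.

Whenever $v_n\ge0$, we have

$$v_i=\min\{\epsilon i,v_n\}\qquad(i<n).\tag{5}$$

Indeed, these values satisfy (2) on $\{1,\dots,n-1\}$ with $u_i=1-\sum_{l\le i}(\epsilon l-v_n)_+$.

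Let $\beta=\beta_j$ with $j$ even. Let $v'$ solve (2) on $\{n+1,\dots,d\}$ with $u_n=1$. It does not depend on $\epsilon$. Suppose $v'_{n+1}\le0$, and take the largest $l\le n+j$ with $v'_{n+1},\dots,v'_l\le0$. Their sum is $\beta_jS_l+u_l$. This is positive if $l=n+j$. It is also positive if $l<n+j$, since then $u_l=1$. The contradiction shows that $v'_{n+1}>0$. For small $\epsilon$, the vector $(\epsilon,2\epsilon,\dots,n\epsilon,v')$ therefore solves (2), and $v_n=n\epsilon$.

Now let $j$ be odd. Suppose $v_1\ge0$, and take the largest $l\le n+j$ with $v_1,\dots,v_l\ge0$. Their sum is $\sum_{i\le l}y_i+u_l$. For small $\epsilon$, the sum of the $y_i$ is below $-1$ if $l=n+j$. If $l<n+j$, it is below $1$ and $u_l=-1$. Both cases give a negative total, which is impossible. So $v_1<0$, and (5) forces $v_n<0$.

Between two consecutive $\beta_j$, the continuous function $v_n$ thus visits each interval $(m\epsilon,(m+1)\epsilon)$ with $0\le m<n$. By (5), exactly the first $m$ of the differences $v_2-v_1,\dots,v_n-v_{n-1}$ are nonzero there. On one linear segment of the path, a difference that vanishes on an open set vanishes identically. So these $n$ patterns occur on different segments. Each of the $n-1$ intervals between consecutive $\beta_j$ therefore contains at least $n-1$ breakpoints. ∎
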